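# A short derivation of the estimation error of exponential decay in the Beta trust model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational trust; Beta distribution; Decay principle; Hidden Markov Models; Exponential smoothing

**Abstract.** ElSalamouny, Krukow and Sassone computed the asymptotic mean squared error of the Beta trust model with exponential decay, for a principal described by a finite ergodic Hidden Markov Model with two outcomes. We give a short and elementary proof of their formula. Squaring the update rule of the estimator shows that its second moment is determined by its correlation with the next outcome, and the whole calculation reduces to three geometrically weighted sums. The proof assumes only that the distribution of the hidden state converges, so it covers ergodic models with any initial distribution. It also shows that the two inverse-matrix expressions in the formula are equal.

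## 1. Introduction

The subject of this paper is the accuracy of *probabilistic* trust models, which predict a principal's next action from a record of its earlier ones. In the *Beta model* [7], a record of $m$ successes and $n$ failures leads to the estimate $(m+1)/(m+n+2)$ for the probability of a further success. Because principals change over time, reputation systems often multiply both counts by a *decay factor* $0<r<1$ before recording each new outcome [2,7].

ElSalamouny, Krukow and Sassone [5] measured the error of this scheme against a principal governed by a finite ergodic Hidden Markov Model (HMM) with two outcomes. Their main result, Eq. (53) of [5], is an exact formula for the limiting mean squared error. Its derivation occupies Eqs. (6)–(53) of that paper. It splits a double sum over pairs of past interactions and evaluates the pieces through the time-reversed chain. It then inverts a matrix with the help of the Perron–Frobenius Theorem, and isolates three remainders which vanish in the limit.

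We know of no other published proof of the formula, but there are closely related calculations in other fields. Cox [4] obtained the prediction error of exponentially weighted averages for Markov series, with and without superimposed noise. The theory of Markov jump linear systems [3, Chapter 3], applied to learning algorithms by Hu and Syed [6], gives coupled recursions for first and second moments, with one of each for every value of the driving chain. It could be applied here by driving the system with the pairs (state, outcome) and then solving the resulting linear equations. Kim et al. [8] compute the error of a discounted Beta estimate conditionally on a given sequence of success probabilities.

**Contribution of the paper.** We prove the formula of [5] from a single scalar recurrence, obtained by squaring the update rule. This device is not ours: it is the textbook way to find the variance of a first-order autoregression (see, e.g., [1]), and the recurrence is an aggregated form of the second-moment recursion in [3,6]. What we add is the observation that its cross term is the *same quantity* as the cross term of the squared error. Hence only one correlation has to be computed, and this can be done forwards in time. No double sum, spectral argument or system of state-by-state moment equations is needed. The reversed chain appears only at the end, to put the answer in the notation of [5].

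The sole hypothesis on the finite, two-outcome HMM is that its state distribution converges. In particular, we do not need to assume that an ergodic chain starts in equilibrium.

**Structure of the paper.** Section 2 fixes the model. Section 3 proves the error formula, and also recovers the finite-length formula of [5] for a stationary start. Section 4 applies the result to the four-state example of [5].

## 2. Hidden Markov Models

A principal has a finite set of states $Q$. At each time $t=1,2,\dots$ it occupies a state $q_t$ and produces an outcome $y_t$, equal to $1$ for success and $0$ for failure.

**Definition 1** (*Hidden Markov Model*). A HMM $\lambda$ consists of a distribution $p_1$ on $Q$, a stochastic matrix $A$, and a column vector $\Theta=(\theta_x)_{x\in Q}$ with entries in $[0,1]$. The state $q_1$ has distribution $p_1$. Given everything that precedes it, $y_t$ equals $1$ with probability $\theta_{q_t}$. Given the history $\mathcal F_t=(q_1,y_1,\dots,q_t,y_t)$, the state $q_{t+1}$ is drawn from row $q_t$ of $A$.

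Distributions are row vectors, and $\times$ is the entry-wise product. The distribution of $q_t$ is $p_t=p_1A^{t-1}$. By the definition, $\mathbf E[y_{t+k}\mid\mathcal F_t]=(A^k\Theta)_{q_t}$ for $k\ge1$, and so

$$
\mathbf E[y_t]=p_t\Theta,\qquad
\mathbf E[y_t\,y_{t+k}]=(p_t\times\Theta^{\mathrm T})A^k\Theta\quad(k\ge1). \tag{1}
$$

Put $\Phi=A\Theta$. The *real predictive probability* after $\ell$ interactions is

$$
\sigma_\ell=\mathbf E[y_{\ell+1}\mid\mathcal F_\ell]=\Phi_{q_\ell}. \tag{2}
$$

**Definition 2** (*Limit distribution*). We say that $\lambda$ has limit distribution $\Pi=(\pi_x)_{x\in Q}$ if $p_t\to\Pi$ as $t\to\infty$.

In this case $\Pi A=\Pi$. If $A$ is *ergodic*, i.e., irreducible and aperiodic, then for every $p_1$ the model has as its limit distribution the unique stationary distribution of $A$, all of whose entries are positive [9, Sections 1.7–1.8]. A model started in a stationary distribution also satisfies Definition 2, whether or not it is ergodic.

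When all $\pi_x$ are positive, the *reverse transition matrix* is $A'_{xy}=\pi_yA_{yx}/\pi_x$. It is stochastic because $\Pi A=\Pi$.

For any stochastic matrix $M$ and $0<r<1$, the entries of $M^i$ lie in $[0,1]$. Thus $\sum_{i\ge0}r^iM^i$ converges, and multiplying it by $I-rM$ shows that it equals $(I-rM)^{-1}$.

## 3. Estimation error of the Beta model with decay

### The decayed estimate

Fix $0<r<1$. The decayed count of successes is defined by

$$
m_0=0,\qquad m_t=r\,m_{t-1}+y_t,\qquad\text{so that}\qquad m_\ell=\sum_{i=0}^{\ell-1}r^iy_{\ell-i}. \tag{3}
$$

The decayed counts of successes and failures add up to $(1-r^\ell)/(1-r)$. The Beta estimate is therefore $(m_\ell+1)/a_\ell$, where $a_\ell=2+(1-r^\ell)/(1-r)$, and its error is

$$
\mathit{Error}_\ell(\lambda,r)=\mathbf E\left[\left(\frac{m_\ell+1}{a_\ell}-\sigma_\ell\right)^2\right].
$$

These are the definitions of [5], with interactions numbered from $1$ instead of $0$.

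### The error formula

We use the constants

$$
c=\lim_{\ell\to\infty}\frac1{a_\ell}=\frac{1-r}{3-2r},\qquad
\kappa=\frac{c^2}{1-r^2}=\frac{1-r}{(1+r)(3-2r)^2},
$$

and, for a model with limit distribution $\Pi$,

$$
\mu=\Pi\Theta,\qquad
\gamma_k=(\Pi\times\Theta^{\mathrm T})A^k\Theta,\qquad
v=\sum_{i\ge0}r^i\gamma_{i+1}=(\Pi\times\Theta^{\mathrm T})(I-rA)^{-1}\Phi .
$$

**Theorem 1.** *Let $0<r<1$, and let $\lambda$ have limit distribution $\Pi$. Then $\mathit{Error}_\ell(\lambda,r)$ converges as $\ell\to\infty$ to*

$$
\mathit{Error}(\lambda,r)=\kappa(4r^2-3)\,\mu+c^2-2\kappa(3-2r^2)\,v+\Pi(\Phi\times\Phi). \tag{4}
$$

*If all entries of $\Pi$ are positive, and in particular if $A$ is ergodic, this is Eq. (53) of* [5]*:*

$$
\begin{aligned}
\mathit{Error}(\lambda,r)={}&\frac{(1-r)(4r^2-3)}{(1+r)(3-2r)^2}\,\Pi\Theta+\left(\frac{1-r}{3-2r}\right)^2\\
&+\frac{2(1-r)r}{(3-2r)^2(1+r)}\,(\Pi\times\Theta^{\mathrm T})A'(I-rA')^{-1}\Theta\\
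&-2\left(\frac{1-r}{3-2r}\right)(\Pi\times\Phi^{\mathrm T})(I-rA')^{-1}\Theta+\Pi(\Phi\times\Phi).
\end{aligned} \tag{5}
$$

**Proof.** Let $v_t=\mathbf E[m_t\,y_{t+1}]$. Since $y_t^2=y_t$, squaring the update rule in (3) gives

$$
\mathbf E[m_t^2]=r^2\,\mathbf E[m_{t-1}^2]+2r\,v_{t-1}+p_t\Theta. \tag{6}
$$

Since $m_\ell$ is determined by $\mathcal F_\ell$, Eq. (2) gives $\mathbf E[(m_\ell+1)\sigma_\ell]=v_\ell+p_{\ell+1}\Theta$. The same sequence $v_\ell$ therefore supplies the cross term of the error:

$$
\mathit{Error}_\ell(\lambda,r)=\frac{\mathbf E[m_\ell^2]+2\,\mathbf E[m_\ell]+1}{a_\ell^2}-\frac{2(v_\ell+p_{\ell+1}\Theta)}{a_\ell}+p_\ell(\Phi\times\Phi). \tag{7}
$$

Applying (1) to the sum in (3), and iterating (6), we have

$$
\begin{aligned}
\mathbf E[m_\ell]&=\sum_{i=0}^{\ell-1}r^i\,p_{\ell-i}\Theta&&\longrightarrow\ \frac{\mu}{1-r},\\
v_\ell&=\sum_{i=0}^{\ell-1}r^i\,(p_{\ell-i}\times\Theta^{\mathrm T})A^{i+1}\Theta&&\longrightarrow\ v,\\
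\mathbf E[m_\ell^2]&=\sum_{i=0}^{\ell-1}r^{2i}\,(p_{\ell-i}\Theta+2r\,v_{\ell-i-1})&&\longrightarrow\ \frac{\mu+2rv}{1-r^2}.
\end{aligned} \tag{8}
$$

The limits may be taken term by term. Indeed, the coefficients of $r^i$ and $r^{2i}$ lie between $0$ and $1+2r/(1-r)$, so the tails of the sums are uniformly small. For fixed $i$ each coefficient converges, because $p_t\to\Pi$ and, in the third line, because of the second.

Substituting (8) into (7), and using $c^2=\kappa(1-r^2)$, we obtain the limit

$$
\bigl(\kappa(3+2r)-2c\bigr)\mu+c^2+(2r\kappa-2c)\,v+\Pi(\Phi\times\Phi).
$$

As $c=\kappa(3+r-2r^2)$, the coefficient of $\mu$ is $\kappa(4r^2-3)$ and that of $v$ is $-2\kappa(3-2r^2)$. This proves (4).

To obtain (5), let $D$ be the diagonal matrix with diagonal $\Pi$, so that $A'=D^{-1}A^{\mathrm T}D$. For any column vector $F$ and $k\ge0$,

$$
(\Pi\times F^{\mathrm T})A'^{\,k}\Theta=F^{\mathrm T}DA'^{\,k}\Theta=(A^kF)^{\mathrm T}D\Theta=(\Pi\times\Theta^{\mathrm T})A^kF.
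$$

Taking $F=\Theta$ and $F=\Phi$ gives

$$
(\Pi\times\Theta^{\mathrm T})A'^{\,i+1}\Theta=\gamma_{i+1}=(\Pi\times\Phi^{\mathrm T})A'^{\,i}\Theta. \tag{9}
$$

Multiplying by $r^i$ and summing over $i\ge0$ shows that both expressions in (5) involving $(I-rA')^{-1}$ equal $v$. Their coefficients are $2r\kappa$ and $-2c$, so (5) is the limit just computed. □

### Histories of finite length

Eqs. (7) and (8) are exact for every $\ell\ge1$ and every initial distribution. For a stationary start they give the finite-length formula of [5], as we now check. Put $w_j=\sum_{i\ge0}r^i\gamma_{j+i+1}$.

**Proposition 1.** *Suppose that $p_1=\Pi$ is stationary. For every $\ell\ge1$, the error is given by (7) with $p_\ell=p_{\ell+1}=\Pi$ and*

$$
\mathbf E[m_\ell]=\frac{1-r^\ell}{1-r}\,\mu,\qquad v_\ell=v-r^\ell w_\ell,
$$

$$
\mathbf E[m_\ell^2]=\frac{(1-r^{2\ell})\mu+2r(1-r^{2\ell-2})v}{1-r^2}-2r^\ell\sum_{i=0}^{\ell-2}r^iw_{\ell-i-1}.
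$$

**Proof.** Setting $p_t=\Pi$ in (8) gives the first two identities. Insert the second into the last line of (8), omit the term containing $v_0=0$, and sum the two geometric series. □

When $\Pi$ is positive, (9) shows that

$$
w_j=(\Pi\times\Theta^{\mathrm T})A'^{\,j+1}(I-rA')^{-1}\Theta=(\Pi\times\Phi^{\mathrm T})A'^{\,j}(I-rA')^{-1}\Theta .
$$

The three identities are then Eqs. (17), (45) and (30) of [5], and (7) becomes Eq. (51) of that paper.

## 4. System stability

The short form (4) is convenient for studying the choice of $r$. We illustrate this with the four-state model examined numerically in [5, Section 6]. There $\Theta=(1,\,0.7,\,0.3,\,0)^{\mathrm T}$, and the chain keeps its state with probability $s$, the *stability*, moving otherwise to one of the other three states uniformly at random. For $0\le s<1$ the chain is ergodic and $\Pi$ is uniform.

**Proposition 2.** *For this model with $0\le s<1$, put $\eta=(4s-1)/3$ and $V=29/200$. Then*

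$$
\mathit{Error}(\lambda,r)=V\eta^2+\frac{\kappa}{4}\left(1-\frac{8V\eta\,(3-2r^2)}{1-r\eta}\right). \tag{10}
$$

*Some $r\in(0,1)$ gives a smaller error than the limiting value as $r\to1$ if and only if $s>38209/83236\approx0.459$.*

**Proof.** Write $\Theta=\frac12\mathbf 1+\Delta$, where $\mathbf 1$ is the column of ones. Then $\Pi\Delta=0$, $A\Delta=\eta\Delta$ and $\Pi(\Delta\times\Delta)=V$. Hence $\gamma_k=\frac14+V\eta^k$, and

$$
\mu=\frac12,\qquad v=\frac1{4(1-r)}+\frac{V\eta}{1-r\eta},\qquad \Pi(\Phi\times\Phi)=\frac14+V\eta^2.
$$

Substitute these values in (4). The terms not containing $V$ add up to $\kappa/4$, because

$$
2(1-r)(4r^2-3)+4(1+r)(1-r)^2-2(3-2r^2)+(1+r)(3-2r)^2=1-r .
$$

This gives (10).

As $r\to1$ we have $\kappa\to0$, and the error tends to $V\eta^2$. By (10), the error is below this value exactly when $\eta f(r)>1$, where $f(r)=r+8V(3-2r^2)$. On $(0,1)$ the function $f$ is positive and attains its maximum $20809/5800$ at $r=25/116$. A suitable $r$ therefore exists exactly when $\eta>5800/20809$, which is the stated condition on $s$. □

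On the evidence of plots, the error is described in [5] as being minimised by $r\to1$ when $s<0.5$. Proposition 2 confirms this up to $s\approx0.459$, and shows that decay already helps between that value and $0.5$. Cox [4] found a threshold of the same kind for exponentially weighted averages of Markov series.

## 5. Conclusion

We have proved the error formula of ElSalamouny, Krukow and Sassone for every finite two-outcome HMM with a positive limit distribution, which includes all ergodic ones. The form (4) holds without positivity. The argument is short because the correlation between the decayed count and the next outcome controls both the second moment of the estimate and the cross term of its error. As a result, the asymptotic error depends on the principal only through the three numbers $\mu$, $v$ and $\Pi(\Phi\times\Phi)$, and only $v$ varies with the decay factor.

## References

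[1] G.E.P. Box, G.M. Jenkins, Time Series Analysis: Forecasting and Control, revised edition, Holden-Day, 1976.

[2] S. Buchegger, J.-Y. Le Boudec, A robust reputation system for peer-to-peer and mobile ad-hoc networks, in: P2PEcon 2004, 2004.

[3] O.L.V. Costa, M.D. Fragoso, R.P. Marques, Discrete-Time Markov Jump Linear Systems, Springer, 2005.

[4] D.R. Cox, Prediction by exponentially weighted moving averages and related methods, Journal of the Royal Statistical Society, Series B 23 (2) (1961) 414–422.

[5] E. ElSalamouny, K.T. Krukow, V. Sassone, An analysis of the exponential decay principle in probabilistic trust models, Theoretical Computer Science 410 (2009) 4067–4084.

[6] B. Hu, U.A. Syed, Characterizing the exact behaviors of temporal difference learning algorithms using Markov jump linear system theory, in: Advances in Neural Information Processing Systems 32, 2019. arXiv:1906.06781.

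[7] A. Jøsang, R. Ismail, The beta reputation system, in: Proceedings of the 15th Bled Conference on Electronic Commerce, 2002.

[8] H. Kim, S. Ryu, G. Chu, D. Jang, E. Yang, Discounted Beta–Bernoulli reward estimation for sample-efficient reinforcement learning with verifiable rewards, 2026. arXiv:2603.18444.

[9] J.R. Norris, Markov Chains, Cambridge University Press, 1997.
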